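\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{proposition}{Proposition}[section]

\begin{document}

\title{Lower and Upper Bounds for the Number of Guard Vectors in the Multilevel Newton Method for Eigenvalue Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multilevel Newton method of He, Li and Xie computes several eigenpairs with one block Newton step per mesh. We study how many extra (guard) vectors it must carry, with exact linear solves, to deliver the first $m$ eigenvalues from a coarse space of dimension $N_1$. For the Dirichlet Laplacian on $(0,1)^d$, $d=2,3$, with uniform multilinear elements and $Cm\le N_1\le cm^{3/2}$, the number is of exact order $m(m/N_1)^{2/d}$. Below this order an eigenvalue is missed on every level. On the square, the method without guard vectors fails for infinitely many $m$ even with $N_1$ of order $m^2$. The upper bound comes from a general error estimate which needs no gap between consecutive eigenvalues. For convex polytopes, quasi-uniform meshes and large $m$, it shows that $2m$ vectors and a coarse space of dimension $O(m)$ suffice.
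\end{abstract}

\section{Introduction}

Newton's method refines the solution near which it starts, and it has no preference for the lowest eigenvalues. Its block form for invariant subspaces of symmetric matrices converges locally at a cubic rate when the target spectrum is separated from the rest \cite{ASVM,LST}. For a single vector it is Rayleigh quotient iteration, for which global results are also classical \cite{BF,Parlett}.

For elliptic eigenvalue problems, a coarse mesh supplies a natural starting point; see \cite{CHLX,LinXie,YangBi} for schemes of this kind. He, Li and Xie \cite{HLX} (journal version \cite{HLXYZ}) solve a coarse eigenvalue problem and then take one Newton step on each finer mesh. They prove optimal accuracy for the first eigenpair when the coarse mesh is fine enough in terms of $\lambda_2-\lambda_1$. For $m$ eigenpairs, \cite{HLX} assumes $\lambda_m<\lambda_{m+1}$, proves local solvability of the Newton equations, and leaves the error analysis open.

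When $m$ is large, the gap $\lambda_{m+1}-\lambda_m$ is tiny compared with $\lambda_m$. The usual remedy is to carry $p>m$ vectors and to discard the last $p-m$, called guard or buffer vectors \cite{VYP}. Their effect is well understood for subspace iteration and gradient methods \cite{Ovt,Parlett}. A recent two-level filtered iteration also uses them, although its analysis assumes that there are none \cite{LSXZ}. The known arguments use a fixed filter or the decrease of all Ritz values, and Newton's method has neither. Its equations for the guard vectors can be almost singular, so one step can turn these vectors through almost a right angle. One has to exclude that this disturbance travels down the spectrum, level after level, until it reaches the wanted eigenvalues.

Our aim is to find how far the gap and coarse mesh conditions of \cite{HLX} can be relaxed. All linear systems are solved exactly. We first show that a condition of the form
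\[
\lambda_{p+1}-\lambda_m\ge C\lambda_{p+1}^2h_1^2
\]
gives the first $m$ eigenvalues to optimal order. Here $h_1$ is the coarse mesh size, the domain is convex and the refinement is regular; Theorem \ref{thm:upper} is the general statement. The constant is independent of $m$, $p$ and the number of levels, and the guard vectors need not converge. We then show that this condition is sharp in order. For uniform multilinear elements on $(0,1)^d$ and coarse dimension $Cm\le N_1\le cm^{3/2}$, the necessary and sufficient number of guard vectors is of order $m(m/N_1)^{2/d}$. On the square the lower bound extends, for suitable $m$, up to $N_1$ of order $m^2$. To our knowledge, neither bound was known for this method.

Section 2 fixes the notation and recalls the scheme. Section 3 proves that block Newton iteration can disturb the spectrum only within a bounded distance. Section 4 derives the error estimates, and Section 5 contains the lower bounds. The last section gives some concluding remarks.

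\section{Finite element method and multilevel scheme}

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded polygon or polyhedron, and let $V=H_0^1(\Omega)$. We consider the problem
\[
a(u,v)=\lambda b(u,v)\quad\forall v\in V,\qquad
a(u,v)=\int_\Omega\nabla u\cdot\nabla v,\quad b(u,v)=\int_\Omega uv,
\]
with eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$ and norms $\|\cdot\|_a$, $\|\cdot\|_b$. Operator norms, adjoints and orthogonality refer to $b$. The constants $C$ and $c$, and those hidden in $O(\cdot)$, $\lesssim$ and $\approx$, never depend on $m$, $p$, the mesh sizes or the number of levels.

Let $V_{h_1}\subset\cdots\subset V_{h_n}\subset V$ be finite element spaces, and put $N_k=\dim V_{h_k}$. Define $A_k$ on $V_{h_k}$ by $b(A_kv,w)=a(v,w)$, and denote its ordered eigenpairs by $(\bar\lambda_{j,h_k},\bar u_{j,h_k})$. For $f\in L^2(\Omega)$, let $Tf\in V$ solve $a(Tf,v)=b(f,v)$ for all $v\in V$, and let $T_kf\in V_{h_k}$ be its Galerkin approximation. We assume that, for some $0<\theta<1$,
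\begin{equation}\label{eq:approx}
\eta_a^2(h_k):=\sup_{\|f\|_b=1}\|Tf-T_kf\|_a^2\le\varepsilon_k:=\varepsilon_1\theta^{k-1}.
\end{equation}
For convex $\Omega$ and linear or multilinear elements on shape-regular meshes with $h_{k+1}=h_k/\beta$, this holds with $\varepsilon_1=Ch_1^2$ and $\theta=\beta^{-2}$. The following facts are standard (cf.\ \cite{BO}).

\begin{proposition}\label{prop:basic}
For $l\ge k$ we have $\|T_l-T_k\|\le\varepsilon_k$. If $\lambda_j\varepsilon_k\le1/2$, then $j\le N_k$ and
$\lambda_j\le\bar\lambda_{j,h_k}\le\lambda_j+2\lambda_j^2\varepsilon_k$.
\end{proposition}

\begin{proof}
Galerkin orthogonality gives $b((T-T_k)f,f)=\|(T-T_k)f\|_a^2$. Hence $0\le T_l-T_k\le T-T_k\le\varepsilon_k$. By the min-max principle, the $j$-th largest eigenvalue of $T_k$ lies in $[\lambda_j^{-1}-\varepsilon_k,\lambda_j^{-1}]$.
\end{proof}

\begin{algorithm}\label{alg}
Multilevel Newton Scheme with $p$ Vectors
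\begin{enumerate}
\item Compute the first $p$ eigenpairs $(\lambda_{i,h_1},u_{i,h_1})$ in $V_{h_1}$, with orthonormal eigenfunctions. Let $W_1$ be their span.
\item For $k=1,\dots,n-1$, do the following.
\begin{enumerate}
\item For $i=1,\dots,p$, find $\widetilde u_i\in V_{h_{k+1}}$ and numbers $x_{si}$ such that $b(\widetilde u_i,u_{j,h_k})=\delta_{ij}$ for $j=1,\dots,p$ and
\[
a(\widetilde u_i,v)-(\lambda_{i,h_k}+\varsigma_k)b(\widetilde u_i,v)=\sum_{s=1}^px_{si}b(u_{s,h_k},v)\quad\forall v\in V_{h_{k+1}}.
\]
\item Let $(\lambda_{i,h_{k+1}},u_{i,h_{k+1}})$ be the ordered orthonormal Ritz pairs in $W_{k+1}=\mathrm{span}\{\widetilde u_1,\dots,\widetilde u_p\}$.
\end{enumerate}
\end{enumerate}
\end{algorithm}

With $\varsigma_k=0$ this is \cite[Algorithm 4.3]{HLX}, whose right-hand side has been absorbed into the multipliers. We take $\varsigma_k=0$ unless one of the systems is singular. Only finitely many values of $\varsigma_k$ give a singular system, and in that event we take any other value with $|\varsigma_k|\le\lambda_{p+1}^2\varepsilon_k$.

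Let $\Pi_k$ be the orthogonal projector onto $W_k$. On $W_k$ put $\Theta_k=\Pi_kA_k$ and $S_k=\Theta_k+\varsigma_k$. The map $Z_k:u_{i,h_k}\mapsto\widetilde u_i$ is the unique linear map $W_k\to V_{h_{k+1}}$ with
\begin{equation}\label{eq:Z}
\Pi_kZ_k=I,\qquad (I-\Pi_k)(A_{k+1}Z_k-Z_kS_k)=0.
\end{equation}

\section{Newton iteration without a spectral gap}

In this section $A$ is a symmetric operator on a finite-dimensional space with inner product $(\cdot,\cdot)$. Let $\mathcal U(s)$ be its spectral subspace for $(-\infty,s]$, with orthogonal projector $E_s$. For a subspace $X$ with orthogonal projector $P$, put
\[
Q=I-P,\quad M=PA|_X,\quad R=QA|_X,\quad D=QA|_{X^\perp},\quad t(s)=\|QE_s\|.
\]
The nondecreasing function $t(s)$ measures how much of $\mathcal U(s)$ is missing from $X$. Primes and subscripts on $X$ carry over to all these objects. We use the following estimate of Davis and Kahan \cite{DK}: if $B_1,B_2$ are symmetric, $B_1\ge s+\delta$, $B_2\le s$ and $\delta>0$, then
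\begin{equation}\label{eq:syl}
\|Z\|\le\delta^{-1}\|B_1Z-ZB_2\|\quad\text{for all }Z.
\end{equation}

\begin{lemma}\label{lem:tail}
(i) If $D\ge s+\delta$ with $\delta>0$, then $t(s)\le\|R\|/\delta$.

(ii) If $\|R\|\le1$ and $t(s)\le1/2$, then $D\ge s-2t(s)$, and
\[
(\xi,(s-A)_+\xi)\le3t(s)\|\xi\|^2\quad\forall\xi\in X^\perp.
\]
\end{lemma}

\begin{proof}
On $\mathcal U(s)$ we have $DQ-QA=-RP$, so (i) follows from \eqref{eq:syl}.

For (ii), write $t=t(s)$; the case $t=0$ is trivial. Suppose that $D\xi=\nu\xi$ with $\|\xi\|=1$ and $\nu<s$. Then $(A-\nu)\xi=R^*\xi$ is orthogonal to $\xi$, so
\[
(s-\nu)(1-t^2)\le((I-E_s)\xi,(A-\nu)\xi)=-(E_s\xi,R^*\xi)\le t.
\]
Thus $D\ge s-2t$. By (i), $t(s-z)\le1/(z-2t)$ for $z>2t$. Every unit vector $\xi\perp X$ therefore satisfies
\[
(\xi,(s-A)_+\xi)=\int_0^\infty\|E_{s-z}\xi\|^2dz\le t^2\Big(2t+\frac1t\Big)+\int_{1/t}^\infty\frac{dz}{z^2}\le3t.\qedhere
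\]
\end{proof}

\subsection{One Newton iteration step}

An exact block Newton step solves $DK-KM=-R$ and replaces $X$ by the range of $Y=I+K$. Equivalently, $PY=I$ and $(A-PAQ)Y=YM$. Changes of mesh will perturb these equations. We say that $X'$ follows from $X$ by an \emph{$e$-step} if there are a linear bijection $Y:X\to X'$ and a symmetric operator $\Sigma$ on $X$ such that, for all $x\in X$,
\begin{equation}\label{eq:step}
\begin{gathered}
\|\Sigma-M\|\le e,\qquad \|PYx-x\|\le e\|Yx\|,\\
\|(A-PAQ)Yx-Y\Sigma x\|\le e\|Yx\|.
\end{gathered}
\end{equation}
No bound on $Y$ is assumed. The last inequality implies
\begin{equation}\label{eq:inv}
\|Q'(A-PAQ)P'\|\le e.
\end{equation}
Since $\|PAQ\|=\|R\|$, it follows that
\begin{equation}\label{eq:res}
\|R'x\|\le\|R\|\,\|Qx\|+e\|x\|\quad\forall x\in X'.
\end{equation}
In particular $\|R'\|\le\|R\|+e$. For one vector and $e=0$, this is the familiar decrease of residuals in Rayleigh quotient iteration \cite{Parlett}.

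Our first estimate is a contraction far below the spectrum of $D$, but it permits growth close to that spectrum.

\begin{lemma}\label{lem:crude}
Let $X'$ follow from $X$ by an $e$-step. Assume that $\|R\|\le1$, $0<\delta\le1$, $D\ge s+2\delta$ and $e\le\delta/6$. Then
\[
t'(s)\le\delta^{-2}\big(4\|R\|\,t(s)+12e\big).
\]
\end{lemma}

\begin{proof}
Split $X=X_-\oplus X_+$ into the spectral subspaces of $\Sigma$ for $(-\infty,s+\delta]$ and $(s+\delta,\infty)$. Subscripts $\pm$ denote components in this splitting. Put $K=QY$ and $\mathcal E=DK-K\Sigma+R$. Applying $Q$ in the last inequality of \eqref{eq:step}, and using the second, gives $\|\mathcal Ex\|\le2e\|Yx\|$. By \eqref{eq:syl}, the number $y_0=\|Y|_{X_-}\|$ satisfies
\[
y_0\le1+ey_0+\|K|_{X_-}\|\le1+ey_0+\frac{1+2ey_0}{\delta}\le\frac2\delta+\frac{y_0}2.
\]
Hence $\|K|_{X_-}\|\le y_0\le4/\delta$.

Consider the operators $x=P|_{\mathcal U(s)}$ and $y=Q|_{\mathcal U(s)}$. They satisfy
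\[
\Sigma x-xA=F:=(\Sigma-M)x-R^*y,\qquad Dy-yA=-Rx.
\]
Here $\|F\|\le e+\|R\|t(s)$, and \eqref{eq:syl} gives $\|x_+\|\le\|F\|/\delta$. For $g=y-Kx_-$ we obtain
\[
Dg-gA=-Rx_+-KF_--\mathcal Ex_-,
\]
so $\|g\|\le(5\|F\|+8e)/(2\delta^2)$. For a unit vector $u\in\mathcal U(s)$, the vector $Yx_-u$ lies in $X'$, and
\[
u-Yx_-u=(I-PY)x_-u+x_+u+gu.
\]
The norm of this vector is at most $\delta^{-2}(\frac72\|F\|+8e)$, which proves the lemma.
\end{proof}

The next lemma shows that the growth does not accumulate. On a narrow spectral window, the error contracts in a norm which does not depend on the step.

\begin{lemma}\label{lem:fine}
Let $X'$ follow from $X$ by an $e$-step, with $\|R\|,\|R'\|\le1$. Let $\Delta=L-\lambda\in(0,1]$, and assume
\[
t(L),\ t'(L)\le\Delta^2/48,\qquad e,\ \omega\le\Delta^3/48.
\]
Let $\mathcal W$ be the spectral subspace of $A$ for a subinterval of $[\lambda-\omega,\lambda]$. Define $B=\max(A,L)-\lambda$, $|\xi|^2=(\xi,B^{-1}\xi)$ and
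\[
\Phi(X)=\max\{(u,\xi):\ u\in\mathcal W,\ \|u\|\le1,\ \xi\perp X,\ |\xi|\le1\}.
\]
Then
\begin{gather}
\sqrt\Delta\,\|Q|_{\mathcal W}\|\le\Phi(X)\le\sqrt{2t(L)},\label{eq:equiv}\\
\Phi(X')\le(1-\Delta^2/12)\Phi(X)+2e/\sqrt\Delta,\label{eq:contr}
\end{gather}
and the analogue of \eqref{eq:equiv} holds for $X'$.
\end{lemma}

\begin{proof}
Put $\Psi=(L-A)_+$. Then $A-\lambda=B-\Psi$, $B\ge\Delta$ and $B^{-1}\Psi=\Psi/\Delta$. By Lemma \ref{lem:tail},
\begin{equation}\label{eq:psi}
\|\Psi^{1/2}v\|\le\tfrac14\Delta\|v\|\qquad\text{if }v\perp X\text{ or }v\perp X'.
\end{equation}
The left inequality in \eqref{eq:equiv} follows from $|\xi|\le\|\xi\|/\sqrt\Delta$. For a unit vector $u\in\mathcal W$ and $y=Qu$, we have
\[
(y,By)=(y,(A-\lambda)u)-(y,RPu)+(y,\Psi y)\le2t(L).
\]
Since $(u,\xi)=(y,\xi)$ for $\xi\perp X$, this gives the right inequality. The same argument applies to $X'$.

To prove \eqref{eq:contr}, take $w\perp X'$ and define
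\[
\xi=-QAPw,\qquad\zeta=(A-\lambda)w+\xi,\qquad\xi'=Q'\zeta.
\]
Then $\xi\perp X$ and $\|\xi\|\le\|w\|$. The adjoint of \eqref{eq:inv} gives $\|\zeta-\xi'\|\le e\|w\|$. Expanding $|\zeta|^2$ and dropping the term $|\Psi w|^2$, we get
\[
|\zeta|^2\ge|\xi|^2+2(\xi,w)+(w,(A-\lambda)w)-(w,\Psi w)-\frac2\Delta(\xi,\Psi w).
\]
The off-diagonal blocks of $A$ cancel in the second and third terms:
\begin{align*}
2(\xi,w)+(w,(A-\lambda)w)&=(Pw,(A-\lambda)Pw)+(Qw,(A-\lambda)Qw)\\
&\ge\Delta\|w\|^2-\|\Psi^{1/2}Pw\|^2-\|\Psi^{1/2}Qw\|^2.
\end{align*}
Apply \eqref{eq:psi} to $w$, $Qw$ and $\xi$, and use $Pw=w-Qw$. The terms containing $\Psi$ total at most $(6\Delta^2+2\Delta)\|w\|^2/16$. Therefore
\begin{equation}\label{eq:energy}
|\zeta|^2\ge|\xi|^2+\frac\Delta2\|w\|^2.
\end{equation}
As $\|w\|^2\ge\Delta|\xi|^2$, this yields
\[
|\xi|\le(1+\Delta^2/2)^{-1/2}|\zeta|\le(1-\Delta^2/6)|\zeta|.
\]
It also yields $\|w\|\le\sqrt{2/\Delta}\,|\zeta|$, and hence
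\[
\omega|w|\le\frac{\Delta^2}{24}|\zeta|,\qquad|\xi'|\ge\Big(1-\frac{\Delta^2}{24}\Big)|\zeta|.
\]
In particular, the linear map $w\mapsto\xi'$ of $X'^\perp$ into itself is injective, and so it is onto. For a unit vector $u\in\mathcal W$, the vector $(A-\lambda)u$ lies in $\mathcal W$ and has norm at most $\omega$. Thus
\begin{align*}
(u,\xi')&=(u,\xi)+((A-\lambda)u,w)+(u,\xi'-\zeta)\\
&\le\Big[\Big(1-\frac{\Delta^2}6\Big)\Phi(X)+\frac{\Delta^2}{24}\Phi(X')+e\sqrt{2/\Delta}\Big]|\zeta|.
\end{align*}
Taking the maximum gives
$(1-\Delta^2/12)\Phi(X')\le(1-\Delta^2/6)\Phi(X)+e\sqrt{2/\Delta}$, which implies \eqref{eq:contr}.
\end{proof}

\subsection{Arbitrarily many steps}

From now on, $X_{k+1}$ follows from $X_k$ by an $e_k$-step for $1\le k<n$.

\begin{lemma}\label{lem:many}
Let $0<\Delta\le1/2$ and $\kappa=1-\Delta^2/12$. Assume that $\|R_k\|\le1/72$ and $t_k(L)\le\Delta^2/48$ for $k_0\le k\le k_1$, and that $e_k\le\Delta^3/48$ for $k_0\le k<k_1$. Then
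\[
t_{k_1}(L-\Delta)\le17\Delta^{-3}\mathcal S,\qquad
\mathcal S=\kappa^{k_1-k_0}\sqrt{t_{k_0}(L)}+\sum_{k=k_0}^{k_1-1}\kappa^{k_1-1-k}e_k.
\]
\end{lemma}

\begin{proof}
Lemma \ref{lem:tail} gives $D_k\ge L-1/3$. Lemma \ref{lem:crude} with $\delta=1/3$ then gives $t_{k+1}(L-1)\le\frac12t_k(L-1)+108e_k$. Hence $t_{k_1}(L-1)\le108\mathcal S$.

Divide $(L-1,L-\Delta]$ into at most $48\Delta^{-3}$ intervals of length at most $\Delta^3/48$. The right endpoint $\lambda$ of each interval satisfies $\Delta\le L-\lambda\le1$, so Lemma \ref{lem:fine} applies at every step. It gives $\|Q_{k_1}|_{\mathcal W}\|\le2\mathcal S/\Delta$ for the corresponding spectral subspace. These subspaces are mutually orthogonal, so
\[
t_{k_1}(L-\Delta)^2\le(108^2+192\Delta^{-5})\mathcal S^2\le17^2\Delta^{-6}\mathcal S^2.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:trap}
For each $0<\theta<1$ there is $\rho_0>0$, depending only on $\theta$, with the following property. Assume that $0<\rho\le\rho_0$ and
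\[
\|R_1\|\le\rho,\qquad e_k\le\rho k^2\theta^{k-1},\qquad D_1\ge s+4.
\]
Then, for all $k\le n$,
\[
\|R_k\|\le1,\qquad D_k\ge s+2,\qquad t_k(s)\le24\rho k^2\theta^{k-2}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:res}, for small $\rho_0$ we have $\|R_k\|\le\min(1/72,\theta/8)$ and $e_k\le1/6$ for all $k$. We lower the spectral level by a summable sequence of amounts, in the manner of De Giorgi's iteration. Indices larger than $n$ are to be ignored.

Put $\vartheta=\sqrt\theta$. Call a triple $(k_0,L,\sigma)$ \emph{admissible} if
\[
t_{k_0}(L)\le\sigma^{72},\qquad e_k\le\sigma^{72}\vartheta^{k-k_0}\quad(k\ge k_0).
\]
We claim that there is $\sigma_0=\sigma_0(\theta)\le1/24$ such that, for every admissible triple with $0<\sigma\le\sigma_0$ and $q=\lceil\sigma^{-3}\rceil$,
\begin{enumerate}
\item[(a)] $t_k(L-5\sigma)\le\sigma^{20}$ for $k_0\le k\le k_0+q$;
\item[(b)] the triple $(k_0+q,L-6\sigma,\sigma/2)$ is admissible.
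\end{enumerate}
Each inequality in the proof of this claim holds once $\sigma_0$ is small enough.

For (a), put $\delta=\sigma^4$ and $L_i=L-4i\delta$. We show by induction that $t_{k_0+i}(L_i)\le\delta^5$. This is clear for $i=0$. Suppose that it holds up to $i$. Then $t_k(L_i)\le\delta^5$ for $k_0\le k\le k_0+i$, and Lemma \ref{lem:tail} gives $D_{k_0+i}\ge L_i-\delta$. By Lemma \ref{lem:crude},
\[
t_{k_0+i+1}(L_i-3\delta)\le16\delta^3\le\delta^2/48.
\]
So Lemma \ref{lem:many} applies, with level $L_i-3\delta$ and $\Delta=\delta$, to the whole range of indices from $k_0$ to $k_0+i+1$. It gives
\[
t_{k_0+i+1}(L_{i+1})\le17\delta^{-3}\Big(\delta^9+\frac{\delta^{18}}{1-\vartheta}\Big)\le\delta^5.
\]
This completes the induction. Since $L_q\ge L-5\sigma$, (a) follows.

For (b), use (a) and Lemma \ref{lem:many} with level $L-5\sigma$ and $\Delta=\sigma$. We may assume that $\vartheta\le1-\sigma^2/12$. Then
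\[
t_{k_0+q}(L-6\sigma)\le17\sigma^{-3}(q+1)\exp\big(-\sigma^2(q-1)/12\big)\le(\sigma/2)^{72}.
\]
Also $\vartheta^q\le2^{-72}$. This proves (b).

Lemma \ref{lem:tail} gives $t_1(s+3)\le\rho$. Hence $(1,s+3,\sigma_0)$ is admissible when $\rho_0$ is small. Apply the claim with $\sigma_0,\sigma_0/2,\sigma_0/4,\dots$. The level drops by at most $12\sigma_0\le1/2$ in total. Thus $t_k(s+5/2)\le1/4$ for every $k$, and $D_k\ge s+2$ by Lemma \ref{lem:tail}. Finally, Lemma \ref{lem:crude} with $\delta=1$ gives
\[
t_{k+1}(s)\le\frac\theta2t_k(s)+12\rho k^2\theta^{k-1},
\]
and the last assertion follows by induction.
\end{proof}

The theorem has the following consequence for algebraic eigenvalue problems.

\begin{corollary}
There is an absolute constant $C$ with the following property. For every symmetric matrix and every well-defined sequence of exact block Newton steps, the spectra of $M_k$ and $D_k$ stay within $C\|R_1\|$ of the convex hulls of the spectra of $M_1$ and $D_1$, respectively.
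\end{corollary}

\begin{proof}
If $R_1=0$, the subspace does not move. Otherwise scale $A$ so that $\|R_1\|=\rho_0(1/2)$, and apply Theorem \ref{thm:trap} to $A$ and to $-A$. This proves the statement for $D_k$. The space $X'^\perp$ is the range of $I-K^*$ on $X^\perp$, and $M(-K^*)-(-K^*)D=-R^*$. So the orthogonal complements also form a Newton sequence, which gives the statement for $M_k$.
\end{proof}

\section{Multilevel iteration with guard vectors}

We return to Algorithm \ref{alg}. Fix $1\le m\le p$ and put
\[
\Lambda=\lambda_{p+1},\qquad\gamma=\lambda_{p+1}-\lambda_m.
\]
In the next two lemmas we assume that $\gamma>0$ and
\begin{equation}\label{eq:small}
13\Lambda\sum_{j=1}^\infty j^2\varepsilon_j\le\frac18.
\end{equation}
By \eqref{eq:Z}, there is a map $G_k:W_{k+1}\to W_k$ such that
\begin{equation}\label{eq:G}
A_{k+1}|_{W_{k+1}}=Z_kS_kZ_k^{-1}+G_k.
\end{equation}
We first need bounds which hold however large $Z_k$ is.

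\begin{lemma}\label{lem:apriori}
We have $\ell_k:=\|A_k|_{W_k}\|\le3k\Lambda$ and $\|G_k\|\le\Lambda/8$.
\end{lemma}

\begin{proof}
Put $r_k=\|(A_k-\Theta_k)|_{W_k}\|$. Then $r_1=0$, and \eqref{eq:G} gives $r_{k+1}\le\|G_k\|$.

Take the polar decomposition $Z_k^{-1}=\Pi_k|_{W_{k+1}}=\Gamma U$, where $0<\Gamma\le I$ on $W_k$ and $U:W_{k+1}\to W_k$ is an isometry. Then $\Pi_{k+1}|_{W_k}=U^*\Gamma$. With $H=G_kU^*$, projection of \eqref{eq:G} onto $W_{k+1}$ gives
\[
\Gamma U\Theta_{k+1}U^*-S_k\Gamma=\Gamma^2H.
\]
Add this equation to its adjoint. The symmetric operator $F=U\Theta_{k+1}U^*-S_k-\Gamma H-H^*\Gamma$ then satisfies
\[
\Gamma F+F\Gamma=-\Gamma(H+H^*)\Gamma.
\]
If $Fv=\mu v$, it follows that $|\mu|\,b(v,\Gamma v)\le\|H\|\|\Gamma v\|_b^2\le\|H\|\,b(v,\Gamma v)$. Thus $\|F\|\le\|H\|$, and
\begin{equation}\label{eq:growth}
\|\Theta_{k+1}\|\le\|S_k\|+3\|G_k\|,\qquad\ell_{k+1}\le\|S_k\|+4\|G_k\|.
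\end{equation}
For $x\in W_k$ and $x'\in W_{k+1}$, the identity $x=T_kA_kx$ gives
\begin{align*}
b(G_kx',x)&=a(x',x)-b(x',S_kx)\\
&=b(x',(A_k-S_k)x)-b(A_{k+1}x',(T_{k+1}-T_k)A_kx).
\end{align*}
Hence
\begin{equation}\label{eq:Gbound}
\|G_k\|\le r_k+\Lambda^2\varepsilon_k+\varepsilon_k\ell_k\ell_{k+1}.
\end{equation}

Let $\bar r_k=13\Lambda^2\sum_{j<k}j^2\varepsilon_j\le\Lambda/8$. We prove by induction that $r_k\le\bar r_k$ and $\|\Theta_k\|\le(k+1)\Lambda$. For $k=1$ this follows from Proposition \ref{prop:basic}. If it holds for $k$, then $\ell_k,\|S_k\|\le3k\Lambda$. So \eqref{eq:growth} and \eqref{eq:Gbound} give
\[
\|G_k\|\le\bar r_k+10k^2\Lambda^2\varepsilon_k+12k\Lambda\varepsilon_k\|G_k\|.
\]
Since $12k\Lambda\varepsilon_k\le1/8$, we first get $\|G_k\|\le\Lambda/4$. Inserting this on the right gives $\|G_k\|\le\bar r_{k+1}$. The inequality $r_{k+1}\le\|G_k\|$ and \eqref{eq:growth} complete the induction.
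\end{proof}

The residual of $W_k$ with respect to a finer operator need not be small in $L^2$. We therefore use, in the analysis only, the elliptic reconstruction of Makridakis and Nochetto \cite{MN}:
\[
J_k=T_nA_k|_{W_k},\qquad X_k=J_kW_k\subset V_{h_n}.
\]
Note that $A_nJ_k=A_k$ on $W_k$ and that $X_n=W_n$.

\begin{lemma}\label{lem:reduce}
Take $A=8A_n/\gamma$ on $V_{h_n}$, with the inner product $b$. There is an absolute constant $C_0$ such that $X_{k+1}$ follows from $X_k$ by an $e_k$-step, with
\[
e_k=C_0k^2\Lambda^2\varepsilon_k/\gamma.
\]
Moreover, $\|R_1\|\le e_1$ and $D_1\ge8(\Lambda-2\Lambda^2\varepsilon_1)/\gamma$.
\end{lemma}

\begin{proof}
We compute with $A_n$ and scale at the end. Fix $k$, and put $\ell=k\Lambda$ and $\tau=k\Lambda\varepsilon_k\le1/104$. Since $J_k-I=(T_n-T_k)A_k$, Lemma \ref{lem:apriori} gives $\|J_k-I\|\le3\tau$ and $\|J_{k+1}-I\|\le6\tau$. Let $U=J_k(J_k^*J_k)^{-1/2}$, which is an isometry from $W_k$ onto $X_k$. Then
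\[
U=I+O(\tau),\qquad P_k=\Pi_k+O(\tau),\qquad A_nU=A_k|_{W_k}+O(\tau\ell).
\]
Consequently $U^*A_nU=\Theta_k+O(\tau\ell)$. For $k=1$ we also get $\|R_1\|=O(\tau\ell)$, because $W_1$ is invariant under $A_1$. Define
\[
\Sigma=US_kU^*,\qquad Y=J_{k+1}Z_kU^*.
\]
Then $\|\Sigma-M_k\|=O(\tau\ell)$ and $\|M_k\|=O(\ell)$.

Take $x\in W_k$, normalized so that $x'=Z_kx$ is a unit vector, and put $\hat x=Ux$. Then $\|x\|_b\le1$, and $Y\hat x=J_{k+1}x'$ has norm at least $1/2$. By \eqref{eq:G}, $\|Z_kS_kx\|_b=O(\ell)$. Therefore
\begin{align*}
P_kY\hat x&=\Pi_kx'+O(\tau)=\hat x+O(\tau),\\
Q_kA_nY\hat x&=Q_kA_{k+1}x'=(I-\Pi_k)Z_kS_kx+O(\tau\ell),\\
M_kP_kY\hat x&=S_kx+O(\tau\ell)=\Pi_kZ_kS_kx+O(\tau\ell),\\
Y\Sigma\hat x&=J_{k+1}Z_kS_kx=Z_kS_kx+O(\tau\ell).
\end{align*}
The left sides of the second and third lines add up to $(A_n-P_kA_nQ_k)Y\hat x$. After scaling by $8/\gamma$, and because $\tau\le\tau\ell/\gamma$, we obtain \eqref{eq:step}.

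It remains to bound $D_1$. We have $X_1=T_nW_1$. So a unit vector $\xi\in V_{h_n}$ orthogonal to $X_1$ satisfies $\Pi_1T_n\xi=0$, whence $\|\Pi_1T_1\xi\|_b\le\varepsilon_1$. The operator $T_1$ commutes with $\Pi_1$, and $T_1\le\Lambda^{-1}$ on $W_1^\perp$. Thus $b(T_n\xi,\xi)\le\Lambda^{-1}+2\varepsilon_1$. The Cauchy--Schwarz inequality $1\le a(\xi,\xi)\,b(T_n\xi,\xi)$ now gives $a(\xi,\xi)\ge\Lambda-2\Lambda^2\varepsilon_1$.
\end{proof}

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:approx}. There are constants $C_*$ and $C$, depending only on $\theta$, such that the following holds. Let $1\le m\le p$ and
\begin{equation}\label{eq:cond}
\lambda_{p+1}-\lambda_m\ge C_*\lambda_{p+1}^2\varepsilon_1.
\end{equation}
For $n\ge2$ put $\chi_n=n^2\Lambda^2\varepsilon_n/\gamma$. Then the output of Algorithm \ref{alg} satisfies, for $j=1,\dots,m$,
\begin{gather}
\min_{w\in W_n}\|\bar u_{j,h_n}-w\|_a\le C\sqrt\Lambda\,\chi_n,\label{eq:fun}\\
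0\le\lambda_{j,h_n}-\bar\lambda_{j,h_n}\le C\gamma\chi_n^2,\label{eq:val}\\
0\le\lambda_{j,h_n}-\lambda_j\le3\Lambda^2\varepsilon_n.\label{eq:total}
\end{gather}
\end{theorem}

\begin{proof}
Condition \eqref{eq:cond} implies $\Lambda\varepsilon_1\le1/C_*$. For large $C_*$ this gives \eqref{eq:small} and $p<N_1$. Use the setting of Lemma \ref{lem:reduce}, and put $s=8\bar\lambda_{m,h_n}/\gamma$. By Proposition \ref{prop:basic},
\[
D_1-s\ge8(\gamma-4\Lambda^2\varepsilon_1)/\gamma\ge4.
\]
For large $C_*$, Theorem \ref{thm:trap} applies with $\rho=e_1\le C_0/C_*$. Together with Lemma \ref{lem:tail}, it gives $t_n(s)\le1/2$ and
\[
\phi:=t_{n-1}(s)+t_n(s)+e_{n-1}\le C\chi_n.
\]
Let $u$ be a unit vector in $\mathrm{span}\{\bar u_{1,h_n},\dots,\bar u_{j,h_n}\}$, and put $x=P_nu$ and $y=Q_nu$. Then $\|y\|_b\le\phi$, and \eqref{eq:res} gives $\|R_nx\|_b\le\phi$. Since $A_nu\in\mathcal U(s)$ and $\|A_nu\|_b\le\Lambda$,
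\[
a(y,y)=b(y,Q_nA_nu)-\tfrac\gamma8b(y,R_nx)\le2\Lambda\phi^2.
\]
This proves \eqref{eq:fun}.

Put $\lambda=8\bar\lambda_{j,h_n}/\gamma$ and $\Psi=(\lambda-A)_+$, so that $(A-\lambda)u=-\Psi u$. By Lemma \ref{lem:tail},
\begin{align*}
b(x,(A-\lambda)x)&=-b(u,\Psi u)+b(\Psi u,y)-b(y,R_nx)\\
&\le\tfrac14b(y,\Psi y)+\phi^2\le\tfrac{11}8\phi^2.
\end{align*}
As $\|x\|_b^2\ge3/4$, the space $W_n$ has a subspace of dimension $j$ on which the Rayleigh quotient of $A$ is at most $\lambda+2\phi^2$. The min-max principle gives \eqref{eq:val}.

Finally, $\gamma\chi_n^2\le C_*^{-1}n^4\theta^{n-1}\Lambda^2\varepsilon_n$, and the constant in \eqref{eq:val} does not depend on $C_*$. After enlarging $C_*$, we obtain \eqref{eq:total} from \eqref{eq:val} and Proposition \ref{prop:basic}.
\end{proof}

\begin{corollary}\label{cor:linear}
Let $\Omega$ be convex, and let the meshes be shape-regular and quasi-uniform, with $h_{k+1}=h_k/\beta$. Fix $0<\tau\le1$. For all sufficiently large $m$, the estimates \eqref{eq:fun}--\eqref{eq:total} hold with $\varepsilon_n\approx h_n^2$, provided that
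\[
p=\lceil(1+\tau)m\rceil,\qquad N_1\ge C\tau^{-d/2}m.
\]
Here $C$ depends only on $\Omega$, $\beta$ and the mesh regularity.
\end{corollary}

\begin{proof}
Weyl's law $\lambda_j\sim c_\Omega j^{2/d}$ gives $\gamma/\Lambda\gtrsim\tau$ and $\Lambda\varepsilon_1\lesssim(m/N_1)^{2/d}$ for large $m$. Hence \eqref{eq:cond} holds.
\end{proof}

\section{Lower bounds for the model eigenvalue problem}

Let $\Omega=(0,1)^d$. We use multilinear elements on the uniform mesh of side $h=1/K$, refined by a fixed integer factor $\beta\ge2$. Thus $N_1=(K-1)^d$, and \eqref{eq:approx} holds with $\varepsilon_1\approx h^2$. The exact eigenpairs are
\[
u_\alpha=\prod_{i=1}^d\sin(\alpha_i\pi x_i),\qquad\lambda(\alpha)=\pi^2|\alpha|^2,\qquad\alpha\in\{1,2,\dots\}^d.
\]
For $\alpha\in\mathcal M=\{1,\dots,K-1\}^d$, the nodal interpolants of the $u_\alpha$ form an eigenbasis of $A_1$. The eigenvalues are $\bar\lambda(\alpha)=\pi^2\sum_if(\alpha_i)$, where
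\begin{equation}\label{eq:symbol}
f(x)=\frac6{\pi^2h^2}\,\frac{1-\cos\pi hx}{2+\cos\pi hx}=x^2+\frac{\pi^2h^2}{12}x^4+O(h^4x^6).
\end{equation}
The function $f$ is increasing on $[0,K]$. The fourth-order term depends on the direction of $\alpha$, so the coarse mesh changes the order of the modes. The modes which overtake $\alpha$ form the set
\[
I(\alpha)=\{\nu\in\mathcal M:\ \lambda(\nu)>\lambda(\alpha),\ \bar\lambda(\nu)<\bar\lambda(\alpha)\}.
\]
Each of them costs one guard vector.

\begin{lemma}\label{lem:miss}
Let $\alpha\in\mathcal M$ with $|\alpha|<K$. Let $j$ be the number of exact eigenvalues, with multiplicity, not exceeding $\lambda(\alpha)$. If $j\le p<j+|I(\alpha)|$, then
\[
\lambda_{j,h_n}\ge\lambda_{j+1}\ge\lambda_j+\pi^2\qquad\text{for every }n.
\]
\end{lemma}

\begin{proof}
We use the aliasing classes of multigrid Fourier analysis \cite{Hack}. The class of $\nu\in\mathcal M$ consists of all positive multi-indices $\mu$ with $\mu_i\equiv\pm\nu_i\pmod{2K}$ for each $i$. These classes are disjoint, and $\lambda(\mu)\ge\lambda(\nu)$ on the class of $\nu$. For $\mathcal I\subset\mathcal M$, let $\mathcal P$ be the orthogonal projector onto the closed span of the $u_\mu$ in the classes of the elements of $\mathcal I$.

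On a mesh of side $1/K'$, the sine series of the interpolant of $u_\mu$ contains only indices congruent to $\pm\mu_i$ modulo $2K'$. On every level, $K'$ is a multiple of $K$. So $\mathcal P$ maps each element of the discrete sine basis either to itself or to zero. Hence it preserves $V_{h_k}$ and commutes with $A_k$.

If $\mathcal P$ preserves $W_k$, it also commutes with $\Pi_k$ and $S_k$. Then $(I-2\mathcal P)Z_k(I-2\mathcal P)$ solves \eqref{eq:Z}, and uniqueness gives $\mathcal PZ_k=Z_k\mathcal P$. By induction,
\begin{equation}\label{eq:rank}
\mathcal PW_1\subset W_1\quad\Longrightarrow\quad\mathcal PW_n\subset W_n,\quad\dim\mathcal PW_n=\dim\mathcal PW_1.
\end{equation}

Let $\mathcal V$ be the span of the first $j$ exact eigenfunctions. Suppose first that $\bar\lambda_{p,h_1}<\bar\lambda(\alpha)$, and take $\mathcal I=\{\alpha\}$. Then $\mathcal PW_1=0$, so $W_n\perp u_\alpha$ by \eqref{eq:rank}. Otherwise take $\mathcal I=I(\alpha)$. Then $\mathcal PV_{h_1}\subset W_1$, and \eqref{eq:rank} shows that $W_n$ has a subspace of dimension $|I(\alpha)|>p-j$ orthogonal to $\mathcal V$.

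In both cases the orthogonal projection from $W_n$ to $\mathcal V$ has rank less than $j$. So the span of the first $j$ Ritz vectors contains a nonzero function orthogonal to $\mathcal V$. Its Rayleigh quotient is at least $\lambda_{j+1}$ and at most $\lambda_{j,h_n}$. Finally, $\lambda_{j+1}>\lambda_j$, and both are integer multiples of $\pi^2$.
\end{proof}

For example, let $d=2$ and $h=1/6$. Then $f(4)=2f(3)$, so $(3,3)\in I((4,1))$. With $p=10$, the tenth computed eigenvalue is at least $18\pi^2$ on every level, although $\lambda_{10}=17\pi^2<\lambda_{11}$.

\begin{theorem}\label{thm:sharp}
There are positive constants $c_1,c_2,C_1,C_2$, depending only on $d$ and $\beta$, such that the following holds for the model problem. Let
\[
C_1m\le N_1\le c_1m^{3/2},\qquad g=m\,(m/N_1)^{2/d}.
\]
\begin{enumerate}
\item[(i)] If $m\le p\le m+c_2g$, there is $j\le m$ such that $\lambda_{j,h_n}\ge\lambda_j+\pi^2$ for every $n$.
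\item[(ii)] We have $C_2g\le m$. If $m+C_2g\le p\le2m$, then \eqref{eq:fun}--\eqref{eq:total} hold. In particular, $0\le\lambda_{j,h_n}-\lambda_j\lesssim\lambda_m^2h_n^2$ for all $j\le m$ and $n\ge2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\varrho=\sqrt{\lambda_m}/\pi$ and $z=\pi^2h^2\varrho^2/12$. Let $v_d$ be the volume of the part of the unit ball in the positive orthant. Comparing lattice points with unit cubes gives
\begin{equation}\label{eq:weyl}
\lambda_i=\pi^2(i/v_d)^{2/d}\big(1+O(i^{-1/d})\big),\qquad m=v_d\varrho^d\big(1+O(\varrho^{-1})\big).
\end{equation}
Hence $z\approx g/m$ and $z\varrho\approx(m^{3/2}/N_1)^{2/d}$. By the choice of $C_1$ and $c_1$, we can make $z$ as small, and $z\varrho$ as large, as we wish.

For (i), take $\alpha=(\lfloor\varrho\rfloor-1,1,\dots,1)$. Then $|\alpha|<\varrho<K/2$, and the index $j$ in Lemma \ref{lem:miss} is less than $m$. By \eqref{eq:symbol},
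\[
\sum_if(\alpha_i)=\varrho^2\big(1+z+O(z^2+\varrho^{-1})\big).
\]
Let $\mathcal R=\{x\in[0,K]^d:\sum_if(x_i)<\sum_if(\alpha_i)\}$. For a unit vector $\omega$ in the positive orthant, \eqref{eq:symbol} and the monotonicity of $f$ show that $\mathcal R$ extends in the direction $\omega$ to the radius
\[
\varrho\Big(1+\frac z2\Big(1-\sum_i\omega_i^4\Big)+O(z^2+\varrho^{-1})\Big).
\]
The spherical mean of $\sum_i\omega_i^4$ is $3/(d+2)$. Therefore
\[
\mathrm{vol}\,\mathcal R=m\Big(1+\frac{d(d-1)}{2(d+2)}z+O(z^2+\varrho^{-1})\Big).
\]
Since $f$ is increasing, the cubes $\nu+[0,1)^d$ with $\nu\in\mathbb Z^d\cap\mathcal R$ cover $\mathcal R$. Only $O(\varrho^{d-1})$ of these $\nu$ have a zero coordinate. Each of the others is one of the first $j$ modes or belongs to $I(\alpha)$. Thus
\[
j+|I(\alpha)|\ge\mathrm{vol}\,\mathcal R-O(\varrho^{d-1})>m(1+z/8),
\]
and Lemma \ref{lem:miss} proves (i).

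For $m\le p\le2m$, \eqref{eq:weyl} gives
\begin{equation}\label{eq:convert}
\frac\gamma\Lambda\ge c\,\frac{p-m}m-\frac C\varrho,\qquad\Lambda\varepsilon_1\approx z.
\end{equation}
As $z\varrho\ge1$, condition \eqref{eq:cond} holds when $p-m\ge C_2g$ with $C_2$ large. We then enlarge $C_1$ so that $C_2g\le m$. Theorem \ref{thm:upper} gives (ii).
\end{proof}

\begin{remark}
Take $p=m+\lfloor c_2g\rfloor$, and decrease $c_1$ if necessary. By \eqref{eq:convert}, the scheme then fails although $\lambda_{p+1}-\lambda_m\ge c\lambda_{p+1}^2\varepsilon_1$. So \eqref{eq:cond} is sharp up to the constant. Further Newton steps on each mesh do not help, because \eqref{eq:rank} remains true when spaces are repeated.
\end{remark}

For $N_1$ larger than $m^{3/2}$, the error in the lattice point count exceeds the effect being counted. On the square we can construct the overtaking modes directly.

\begin{theorem}\label{thm:square}
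Let $d=2$. There are absolute constants $q_0,c_3,c_4>0$ with the following property. For every integer $q\ge q_0$ and every coarse mesh with $q^{-2}\le h\le c_3/q$, there is $m\approx q^2$ such that
\[
\lambda_{m,h_n}\ge\lambda_{m+1}\ge\lambda_m+\pi^2\qquad\text{for every }n
\]
whenever $m\le p\le m+c_4m^2/N_1$. In particular, for infinitely many $m$ with $\lambda_m<\lambda_{m+1}$, the scheme with $p=m$ fails on a coarse space of dimension $N_1\approx m^2$.
\end{theorem}

\begin{proof}
Let $c_3\le1/100$. Choose an integer $l$ with $1\le l\le h^2q^4$, so that $l\le q^2$. Choose coprime integers $x\in(6q,7q]$ and $z\in(q,2q]$. There is an integer $y\in(8q,10q]$ with $xy\equiv l\pmod z$. Put $w=(xy-l)/z$. Then $23q\le w\le70q$ and $wz\ge47q^2$. The modes
\[
\alpha=(w+z,\ y-x),\qquad\nu=(w-z,\ y+x)
\]
belong to $\mathcal M$, and $24q\le|\alpha|\le73q<K$. They satisfy $|\nu|^2-|\alpha|^2=4l$ and
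\[
\sum_i\alpha_i^4-\sum_i\nu_i^4=8wz(w^2+z^2)-8xy(x^2+y^2)\ge10^5q^4,
\]
because $8(47\cdot530-70\cdot149)>10^5$. By \eqref{eq:symbol},
\[
\pi^{-2}\big(\bar\lambda(\alpha)-\bar\lambda(\nu)\big)\ge-4l+\frac{\pi^2}{12}10^5h^2q^4-O(h^4q^6).
\]
The right side is positive when $c_3$ is small. Thus $\nu\in I(\alpha)$.

The number of coprime pairs $(x,z)$ is $6q^2/\pi^2+O(q\log q)$, which is at least $q^2/2$ for $q\ge q_0$. Different triples $(l,x,z)$ give different pairs $(\alpha,\nu)$. The mode $\alpha$ lies in $[1,72q]\times[1,4q]$, so it takes at most $288q^2$ values. Hence some $\alpha$ satisfies
\[
|I(\alpha)|\ge\lfloor h^2q^4\rfloor/576\ge h^2q^4/1152.
\]
Let $m$ be the index which Lemma \ref{lem:miss} attaches to this $\alpha$. Then $m\approx q^2$ and $h^2q^4\approx m^2/N_1$, so the lemma gives the first assertion. For the last one, take $h=q^{-2}$.
\end{proof}

\section{Concluding remarks}

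With exactly $m$ vectors, the multilevel Newton method can need a coarse space of dimension of order $m^2$, even on the unit square. With a fixed percentage of guard vectors, dimension $O(m)$ suffices under the assumptions of Corollary \ref{cor:linear}. Theorem \ref{thm:sharp} gives the exact order of this trade-off for the model problem when $C_1m\le N_1\le c_1m^{3/2}$.

We have not tried to make $C_*$ small, and the value given by the proof is far too large for practical use. Our results also concern accuracy only. The augmented systems for the guard vectors can be ill-conditioned, and we make no claim that they can be solved with linear work.

\end{document}
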